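# The Long-Run Loss of Sequential Updating in Normal ARX Control

Claude

*Autonomous unpublished manuscript*

## Abstract

Sequential updating controls a regression by minimizing the predictive expected loss one period at a time. We determine its long-run behavior for the normal linear model with lagged responses (ARX), a constant target, asymmetric linear or quadratic loss, and a conjugate prior under which the gain has nonzero mean. For every true parameter with nonzero gain, explosive models included, the average loss converges almost surely. Either the limit is the known-parameter optimum, or the rule freezes into a wrong but stabilizing linear feedback. The frozen feedback makes an explicit Lyapunov exponent negative, and every nonempty open set of such feedbacks has positive probability. Hence the long-run loss exceeds the optimum by at most a factor that depends only on the loss function, numerically about 3.54 for squared error. With an intercept and at least one lag, the factor is sharp for every such parameter and prior. Without an intercept, and under squared error, the rule is asymptotically optimal with probability one if and only if the target is at least $a^*$ error standard deviations from zero, where numerically $a^*\approx1.56$.

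## 1 Introduction

Someone who adjusts an input to hold an output near a target is also running an experiment, since each setting determines what will be learned about the effect of the input. Dynamic programming takes this into account but can rarely be carried out (Zellner, 1971; Prescott, 1972). Sequential updating, also called myopic or cautious control, minimizes only the predictive expected loss (p. e. l.) of the coming period. Chen, Geisser and Geyer (1993) showed how to compute it for general losses by Markov chain Monte Carlo. One of their reasons for adopting it was that dynamic programming might gain very little. We ask how much sequential updating can lose in the long run, and when it loses nothing.

Consider the model

$$y_t=\theta'\phi_t+\beta x_t+\epsilon_t,\qquad t=1,2,\ldots,\tag{1.1}$$

where $x_t$ is the input, $\beta$ is the gain, and the $\epsilon_t$ are i.i.d. $N(0,\sigma^2)$. Put $Y_t=(y_{t-1},\ldots,y_{t-q})'$, with $Y_1$ known. Either $\phi_t=Y_t$ with $q\ge1$, or the model has an intercept and $\phi_t=(1,Y_t')'$ with $q\ge0$. Let $d$ be the dimension of $\phi_t$. The target is a constant $a$, and the loss is $L(y_t-a)$, where

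$$L(z)=z^\rho\ \ (z\ge0),\qquad L(z)=c|z|^\rho\ \ (z<0),\qquad \rho\in\{1,2\},\ c>0.\tag{1.2}$$

These are the two families in the numerical work of Chen, Geisser and Geyer. Squared error is the case $\rho=2$, $c=1$. With $\eta=(\theta',\beta)'$, the prior is

$$\eta\mid\sigma^2\sim N(\eta_0,\sigma^2J_0^{-1}),\qquad \sigma^{-2}\sim\text{Gamma}(\alpha,\gamma),\tag{1.3}$$

where $J_0$ is positive definite, $\alpha>1$ and $\gamma>0$. Except where noted, the prior mean $m_0$ of $\beta$ is nonzero. In every period $x_t$ is the exact minimizer of the p. e. l.

Let $Z$ be standard normal, let $r(z)=EL(z+Z)$, and let $z^*$ minimize $r$. With known parameters the least loss per period is $\sigma^\rho r(z^*)$. No rule has a smaller long-run average, as the martingale strong law applied to truncated losses shows. We prove that for every $\theta$, every $\beta\neq0$ and every $\sigma$, the ratio

$$\mathcal R=\lim_{n\to\infty}\frac{\bar L_n}{\sigma^\rho r(z^*)},\qquad \bar L_n=\frac1n\sum_{t=1}^nL(y_t-a),\tag{1.4}$$

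exists almost surely under sequential updating and is bounded by a constant that depends only on $L$. We also find its exact essential supremum, and a necessary and sufficient condition for it to equal one almost surely.

That a cautious controller can "turn off" was observed by Åström and Wittenmark (1971) and studied by Hughes and Jacobs (1974). The explanation, that a small estimate of the gain produces inputs which keep it small, belongs to that literature. Incomplete learning in static regressions was proved by Lai and Robbins (1982) for certainty equivalence and studied by Kiefer and Nyarko (1989) for discounted Bayes rules. Kaji, Kandori and Yamamoto (2026) prove it for generic smooth rules. For least squares regulators, which ignore posterior uncertainty, see Guo and Chen (1991) and Liu (2026).

Our first step uses the device of treating least squares estimates as Bayesian martingales, due to Sternby (1977) and developed by Rootzén and Sternby (1984) and Kumar (1990). It gives conclusions outside a null set of parameters, and under general feedback that set need not be empty (Nassiri-Toussi and Ren, 1994). We add an exact product formula for the posterior mean of the gain. The formula forces stability and identifies the possible limits. A symmetry of the problem then removes the exceptional set.

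Section 2 derives the product formula, and Section 3 proves the limit theorems. Section 4 applies them to particular models, including those with several inputs. Section 5 evaluates the constants.

## 2 Sequential Updating as a Random Product

Let $w_t=(\phi_t',x_t)'$. After period $t$ the posterior has the form (1.3) with parameters $\eta_t=(\theta_t',m_t)'$, $J_t$, $\alpha+t/2$ and $Q_t/2$, where $Q_0=2\gamma$ and

$$J_t=J_{t-1}+w_tw_t',\qquad \eta_t=\eta_{t-1}+\frac{J_{t-1}^{-1}w_te_t}{1+h_t},\qquad Q_t=Q_{t-1}+\frac{e_t^2}{1+h_t}.\tag{2.1}$$

Here $\hat y_t=\eta_{t-1}'w_t$, $e_t=y_t-\hat y_t$ and $h_t=w_t'J_{t-1}^{-1}w_t$. Put $v_t=Q_t/(2\alpha+t-2)$ and $s_t^2=v_{t-1}(1+h_t)$. The predictive law of $y_t$ is that of $\hat y_t+s_tT_t$, where $T_t$ is a Student variable with $2\alpha+t-1$ degrees of freedom, scaled to have variance one.

It helps to regress both the input and the output on $\phi_t$. Define $A_t$, $K_t$ and $S_t$ by

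$$J_t=\begin{pmatrix}A_t&A_tK_t\\K_t'A_t&S_t+K_t'A_tK_t\end{pmatrix},$$

and set

$$\psi_t=\theta_t+m_tK_t,\qquad b_t=S_tm_t,\qquad \tau_t=m_t\sqrt{S_t},\qquad R_t=Q_t+\tau_t^2,$$

$$\xi_t=x_t-K_{t-1}'\phi_t,\qquad f_t=y_t-\psi_{t-1}'\phi_t,\qquad \ell_t=\phi_t'A_{t-1}^{-1}\phi_t .$$

Given $\sigma$, the quantities $\theta+\beta K_t$ and $\beta$ are independent a posteriori, with laws $N(\psi_t,\sigma^2A_t^{-1})$ and $N(m_t,\sigma^2/S_t)$. The usual recursions for regression coefficients and residual cross products are

$$A_t=A_{t-1}+\phi_t\phi_t',\qquad K_t=K_{t-1}+A_t^{-1}\phi_t\xi_t,\qquad \psi_t=\psi_{t-1}+A_t^{-1}\phi_tf_t,\tag{2.2}$$

$$S_t=S_{t-1}+\frac{\xi_t^2}{1+\ell_t},\qquad b_t=b_{t-1}+\frac{\xi_tf_t}{1+\ell_t},\qquad R_t=R_{t-1}+\frac{f_t^2}{1+\ell_t}.\tag{2.3}$$

The last entry of $J_{t-1}^{-1}w_t$ is $\xi_t/S_{t-1}$, and

$$\hat y_t=\psi_{t-1}'\phi_t+m_{t-1}\xi_t,\qquad h_t=\ell_t+\xi_t^2/S_{t-1}.\tag{2.4}$$

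Since $\operatorname{tr}(A_{t-1}^{-1}-A_t^{-1})=|A_{t-1}^{-1}\phi_t|^2/(1+\ell_t)$, the Cauchy–Schwarz inequality gives

$$\sum_t|K_t-K_{t-1}|\le\{(S_\infty-S_0)\operatorname{tr}A_0^{-1}\}^{1/2}.\tag{2.5}$$

The loss enters through the functions

$$\nu_t(z)=\frac{EL'(z+T_t)}{E\,T_tL'(z+T_t)},\qquad \nu(z)=\frac{r'(z)}{r''(z)}.$$

Thus $-\nu$ is the Newton step for $r$, and its only zero is $z^*$. For squared error, $\nu_t(z)=\nu(z)=z$. Below, $C$ denotes a finite constant that does not depend on $t$. In almost sure statements it may depend on the sample path.

**Theorem 1** *Let $m_0$ be arbitrary, possibly zero.*

1. *The functions $\nu_t$ converge to $\nu$ locally uniformly, and*
$$|z|\le C(1+|\nu_t(z)|),\qquad \log(1+|\nu_t(z)|)\le C(1+z^2).\tag{2.6}$$
2. *The p. e. l. has a unique minimizer. The minimizer and the quantities in (2.1)–(2.4) are real analytic functions of the outputs and of $(\eta_0,\gamma)$.*
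3. *At the minimizer put $z_t=(\hat y_t-a)/s_t$, $u_t=\nu_t(z_t)$, $\lambda_t=s_tu_t/v_{t-1}$ and $W_t=1-\lambda_tf_t/(1+\ell_t)$. Then*
$$\xi_t=-\lambda_tb_{t-1},\qquad b_t=W_tb_{t-1},\qquad m_t=m_{t-1}(1-u_te_t/s_t).\tag{2.7}$$

**Proof.** The density $p_t$ of $T_t$ satisfies $p_t(z)\ge e^{-C(1+z^2)}$. By Scheffé's lemma, $\int(1+z^2)|p_t-\varphi|\to0$, where $\varphi$ is the normal density. Since $E\,ZL'(z+Z)=r''(z)>0$, this gives the convergence of $\nu_t$.

If $\rho=2$, the denominator of $\nu_t$ equals $E\,T_t\{L'(z+T_t)-L'(z)\}$ and lies between $2\min(1,c)$ and $2\max(1,c)$. The numerator is $L'(z)+O(1)$. If $\rho=1$, the denominator is $(1+c)E(T_t;T_t>|z|)$ and lies between $e^{-C(1+z^2)}$ and $(1+c)/|z|$. The numerator is bounded, and by Chebyshev's inequality it is bounded away from zero for large $|z|$. This proves (2.6).

Let $\Lambda(z,s)=EL(z+sT_t)=s^\rho\Lambda(z/s,1)$. This function is convex, with $\Lambda_s>0$ and $\Lambda_z/\Lambda_s=\nu_t(z/s)$. It is analytic for $s>0$, because the derivative of order $\rho+1$ of $\Lambda(\cdot,1)$ is a multiple of $p_t$. Since $T_t$ is symmetric with unit variance and $\inf_tE|T_t|>0$,

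$$C^{-1}(|z|+s)^\rho\le\Lambda(z,s)\le C(|z|+s)^\rho.\tag{2.8}$$

The p. e. l. is $\Lambda(\hat y_t-a,s_t)$. By (2.4), $\hat y_t$ is affine in $\xi_t$, while $s_t$ tends to infinity with $|\xi_t|$ and has positive second derivative. The p. e. l. therefore tends to infinity and has positive second derivative. Part 2 follows from the implicit function theorem and induction.

The first order condition is

$$m_{t-1}\Lambda_z+\Lambda_s\,\frac{v_{t-1}\xi_t}{S_{t-1}s_t}=0,$$

which is the first equation in (2.7). The second follows from (2.3). The third follows from $m_t-m_{t-1}=\xi_te_t/\{S_{t-1}(1+h_t)\}$. □

If $m_t$ is ever zero, it stays zero and the rule uses the fixed feedback $K_t$ from then on. This is why we assume $m_0\ne0$. The growth of the product (2.7) is measured by

$$g(u)=E\log|1+uZ|,\qquad G(\mu,\omega)=E\,g\{\nu(\mu+\omega Z)\},\quad\omega\ge0.\tag{2.9}$$

For $\psi\in\mathbb R^d$ write $\psi'\phi_t=\kappa_0+\kappa'Y_t$, with $\kappa_0=0$ if there is no intercept. Call $\psi$ *stable* if all roots of $1-\sum_{j=1}^q\kappa_jB^j$ lie outside the unit circle. For the stationary solution of $y_t=\psi'\phi_t+\epsilon_t$, let $\mu(\psi)$ and $\omega(\psi)$ be the mean and standard deviation of $(\psi'\phi_t-a)/\sigma$. Define

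$$\Gamma(\psi)=G\{\mu(\psi),\omega(\psi)\},\qquad \Psi=\{\psi\text{ stable}:\Gamma(\psi)<0\}.\tag{2.10}$$

The set $\Psi$ involves neither the prior nor $(\theta,\beta)$.

**Lemma 1**

1. *The function $g$ is even and continuous. Both $g(u)-\log(1+|u|)$ and the variance of $\log|1+uZ|$ are bounded in $u$.*
2. *There is a $u^*>0$ such that $g(u)<0$ for $0<|u|<u^*$ and $g(u)>0$ for $|u|>u^*$.*
3. *The function $G$ is continuous and $\{G<0\}$ is bounded. The set $\Psi$ is open and bounded. The stable $\psi$ with $\Gamma(\psi)=0$ form a Lebesgue null set.*

**Proof.** For $0<|u|\le1$ the densities of $1+uZ$ are uniformly bounded on $[-\frac12,\frac12]$, so $\log|1+uZ|$ is bounded in $L^2$. The same holds for $\log|x+Z|$ with $|x|\le1$. Part 1 follows on writing $\log|1+uZ|=\log|u|+\log|1/u+Z|$ for $|u|\ge1$.

For $x>0$ we have $g(1/x)=E\log|x+Z|-\log x$. The derivative of the first term is the Hilbert transform of the normal density, $e^{-x^2/2}\int_0^xe^{y^2/2}dy$. So the derivative of $g(1/x)$ has the sign of

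$$\int_0^xe^{y^2/2}dy-e^{x^2/2}/x.$$

This expression has derivative $e^{x^2/2}/x^2$ and increases from $-\infty$ to $\infty$. Hence $g(1/x)$ first decreases from $+\infty$ and then increases to $g(0)=0$. This proves part 2.

By (2.6), $g\circ\nu$ is continuous, bounded below, at most $C(1+z^2)$, and tends to infinity with $|z|$. So $G$ is continuous, is analytic for $\omega>0$, and tends to infinity with $|\mu|+\omega$. The stable vectors $\kappa$ form a bounded open set, and $\kappa_0=(a+\sigma\mu)(1-\sum_{j\ge1}\kappa_j)$. Hence $\Psi$ is open and bounded.

If $q=0$, then $\Gamma=0$ only where the nonconstant analytic function $\nu(\mu)$ equals $0$ or $\pm u^*$. If $q\ge1$, then for each $\mu$ the function $G(\mu,\cdot)$ has countably many zeros. Also $\omega^2$ is a nonconstant rational function of $\kappa$ alone, so its level sets are null. When there is an intercept, apply Fubini's theorem in the coordinates $(\mu,\kappa)$. □

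## 3 Limits of Sequential Updating

Let $\psi^*$ be the coefficient of the population regression of $y_t$ on $\phi_t$ when the outputs are i.i.d. $N(a+\sigma z^*,\sigma^2)$. We distinguish two kinds of sample path.

The rule **tunes** if $m_t$ has a nonzero limit, both $\psi_t$ and $\theta+\beta K_t$ converge to $\psi^*$, and

$$\eta'w_t=a+\sigma z^*+o(1+|\phi_t|),\qquad \bar L_n\to\sigma^\rho r(z^*).$$

The rule **turns off at** $\psi\in\Psi$ if $S_t$ is bounded, $t^{-1}\log|m_t|\to\Gamma(\psi)$, both $\psi_t$ and $\theta+\beta K_t$ converge to $\psi$, and

$$\eta'w_t=\psi'\phi_t+o(1+|\phi_t|),\qquad \bar L_n\to\sigma^\rho E\,r\{\mu(\psi)+\omega(\psi)Z\}.$$

In the second case the input need not vanish. It settles to the linear feedback $K_\infty'\phi_t$. Since $G(z^*,0)=0$, turning off always gives $\mathcal R>1$.

### 3.1 Almost All Coefficients

Fix the true $\sigma$. Let $P_\eta$ be the law of the controlled process, and let $\bar P$ be the joint law when $\eta$ is drawn from $N(\eta_0,\sigma^2J_0^{-1})$. We also use a law $P^0$ under which the input has no effect: draw $\psi$ from $N(\psi_0,\sigma^2A_0^{-1})$ and let $y_t=\psi'\phi_t+\epsilon_t$. Under each law the quantities of Section 2 are the same functions of the outputs. Put

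$$\mathcal O=\{m_t\to0,\ S_\infty<\infty\}.$$

**Theorem 2** *With $\bar P$-probability one, the rule either tunes or turns off at a point of $\Psi$. For every event $D\subset\mathcal O$ determined by the outputs,*

$$\bar P(D)=e^{-\tau_0^2/2\sigma^2}\int_D\sqrt{S_0/S_\infty}\;dP^0.\tag{3.1}$$

**Proof.** The predictive law of $y_t$ is $N\{\hat y_t,\sigma^2(1+h_t)\}$ under $\bar P$, and $N\{\psi_{t-1}'\phi_t,\sigma^2(1+\ell_t)\}$ under $P^0$. By (2.3) and (2.4), $S_t/S_{t-1}=(1+h_t)/(1+\ell_t)$. The likelihood ratio of the first $n$ outputs is therefore

$$\sqrt{S_0/S_n}\,\exp\{(\tau_n^2-\tau_0^2)/2\sigma^2\}.$$

On the set where such a ratio has a finite limit, the limit is the density of one law with respect to the other (Durrett, 2019, Section 4.3). This gives (3.1). In particular the two laws have the same null sets within $\mathcal O$.

Now work under $\bar P$. The variables $Z_t=e_t/(\sigma\sqrt{1+h_t})$ are i.i.d. standard normal, each independent of the earlier outputs. Hence $v_t\to\sigma^2$. The martingale $\eta_t$ converges. Put $\tilde u_t=\sigma u_t/\sqrt{v_{t-1}}$, so that $m_t=m_{t-1}(1-\tilde u_tZ_t)$. By Lemma 1 and the martingale strong law,

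$$\log|m_n|=\sum_{t\le n}g(\tilde u_t)+o(n).\tag{3.2}$$

*Step 1: the feedback is asymptotically linear.* We have $\sum|J_{t-1}^{-1}w_t|^2/(1+h_t)\le\operatorname{tr}J_0^{-1}$. Therefore

$$\sqrt{1+h_t}-1\le\frac{h_t}{\sqrt{1+h_t}}\le\frac{|w_t|\,|J_{t-1}^{-1}w_t|}{\sqrt{1+h_t}}=o(|w_t|),$$

and $s_t=\sigma+o(1+|w_t|)$.

On $\{m_\infty\ne0\}$ we have $\tilde u_tZ_t\to0$. The conditional Borel–Cantelli lemma gives $\tilde u_t\to0$, and part 1 of Theorem 1 then gives $z_t\to z^*$. Thus

$$\theta_{t-1}'\phi_t+m_{t-1}x_t=a+\sigma z^*+o(1+|w_t|).$$

So $x_t$ is a fixed affine function of $\phi_t$ up to an error $o(1+|\phi_t|)$.

On $\{S_\infty=\infty\}$ the posterior variance of $\beta$ tends to zero, so $m_\infty=\beta\ne0$ almost surely. Hence $\{m_\infty=0\}$ coincides almost surely with $\mathcal O$. On $\mathcal O$, $K_t$ converges by (2.5), and $\xi_t^2=o(1+\ell_t)$ by (2.3). So $x_t=K_\infty'\phi_t+o(1+|\phi_t|)$.

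In either case there are random $\kappa_0$ and $\kappa$ with

$$y_t=\kappa_0+\kappa'Y_t+\epsilon_t+o(1+|Y_t|).\tag{3.3}$$

*Step 2: the limiting autoregression is stable.* We may assume $q\ge1$. By Step 1, $|w_t|$ grows at most exponentially, so

$$\sum_{t\le n}\log(1+h_t)=\log\det J_n-\log\det J_0=O(n).$$

Since $m_n$ is bounded, (3.2) and Lemma 1 give $\sum_{t\le n}\log(1+|u_t|)=O(n)$. By (2.6) the same holds with $z_t$ in place of $u_t$. Now $|y_t-a|\le C\sqrt{1+h_t}\,(|z_t|+|Z_t|)$, and therefore

$$\sum_{t\le n}\log(1+|y_t|)=O(n).$$

So the empirical laws of $(Y_t,\epsilon_t)$, $t\le n$, are tight. Apply the martingale strong law to a countable determining family of bounded continuous functions. It shows that, almost surely, every limit point has the form $\pi\otimes N(0,\sigma^2)$. By (3.3) and tightness, $\pi$ is invariant for $Y\mapsto FY+(\kappa_0+\epsilon)\iota$, where $F$ is the companion matrix of $\kappa$ and $\iota=(1,0,\ldots,0)'$. Iterating, its characteristic function satisfies

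$$|\hat\pi(k)|\le\exp\Big\{-\frac{\sigma^2}{2}\sum_{j\ge0}(k'F^j\iota)^2\Big\}.$$

Since $\hat\pi\ne0$ near the origin, $F^j\iota\to0$. The vectors $\iota,F\iota,\ldots,F^{q-1}\iota$ form a basis, so $F^j\to0$.

Consequently $\pi$ is unique, and it is a nondegenerate normal law. In a suitable norm, (3.3) gives $\|Y_{t+1}\|\le(1-\delta)\|Y_t\|+C(1+|\epsilon_t|)$ for some $\delta>0$ and all large $t$. So the empirical moments of every order are bounded. Averages of continuous, polynomially bounded functions of $(Y_t,\epsilon_t)$ therefore converge to their stationary means.

*Step 3: identification of the limit.* Put $M_t=(\eta'w_t-a)/\sigma$. By Step 2, the empirical law of $M_t$ converges to some $N(\mu,\omega^2)$, and $\bar L_n\to\sigma^\rho Er(\mu+\omega Z)$. Also $A_n/n$ has a positive definite limit, and $\psi_n$ converges to the stationary regression coefficient.

The variable $(\eta_n-\eta)'J_n(\eta_n-\eta)/\sigma^2$ has the law $\chi^2_{d+1}$ for each $n$, so it is almost surely $O(\log n)$. It dominates the quadratic form of $A_n/\sigma^2$ at $\psi_n-\theta-\beta K_n$, so this difference tends to zero. Since $\eta_t$ converges and $\operatorname{tr}J_n=O(n)$, it also follows that

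$$\sum_{t\le n}(\hat y_t-\eta'w_t)^2=o(n),\qquad \sum_{t\le n}\log(1+h_t)=O(\log n).$$

Thus $z_t$ has the same limiting empirical law as $M_t$. We have $|z_t|\le C(1+|\phi_t|)$, and so $|g(\tilde u_t)|\le C(1+|\phi_t|^2)$ by (2.6). The moment bounds allow passage to the limit in (3.2), giving

$$n^{-1}\log|m_n|\to G(\mu,\omega).$$

On $\{m_\infty\neq0\}$, the convergence $z_t\to z^*$ forces $(\mu,\omega)=(z^*,0)$. Then $\kappa=0$ and $\kappa_0=a+\sigma z^*$, and the rule tunes. On $\mathcal O$, the limit $\psi_\infty=\theta+\beta K_\infty$ is stable and $\Gamma(\psi_\infty)\le0$.

*Step 4: the inequality is strict.* By (3.1), $A_t^{-1}\to0$ holds $P^0$-almost surely on $\mathcal O$. Under $P^0$ the posterior of $\psi$ is $N(\psi_t,\sigma^2A_t^{-1})$, so $\psi_\infty=\psi$ there. Since $\psi$ has a density, Lemma 1 shows that $\mathcal O\cap\{\Gamma(\psi_\infty)=0\}$ is null for $P^0$. By (3.1) it is null for $\bar P$. □

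### 3.2 All Coefficients

By Fubini's theorem, the dichotomy holds $P_\eta$-almost surely for Lebesgue almost every $\eta$. To reach a prescribed $\eta$, we restart the problem after $N$ periods with the new input variable $(x_t-K_N'\phi_t)/\sqrt{S_N}$. This invertible change of regressors alters neither the outputs nor the occurrence of tuning or of turning off at $\psi$. In the restarted problem the true coefficient vector is

$$\zeta_N=(\theta+\beta K_N,\ \beta\sqrt{S_N}).\tag{3.4}$$

Its prior has $K=0$, $S=1$ and $m=\tau_N$, with $A_N$, $\psi_N$ and $R_N$ unchanged.

The quantities $A_N$, $\psi_N$, $R_N$ and $Y_{N+1}$ depend only on the fixed initial data and on

$$H_N=\Big(\sum_{t\le N}y_t;\ \ \sum_{t\le N}y_ty_{t-j},\ 0\le j\le q;\ \ Y_{N+1}\Big)\in\mathbb R^{2q+2}.$$

Indeed, the other lagged sums and cross products differ from these only by terms in $Y_1$ and $Y_{N+1}$. So $(H_N,\tau_N)$ specifies the restarted problem, and $\zeta_N$ is its true parameter. We show that $(H_N,\tau_N,\zeta_N)$ has a density.

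**Lemma 2** *There is an $n_0$ with the following property. Let $n\ge n_0$ and $N=n+3q+2$. Almost every $(y_1,\ldots,y_{n-1})$ extends to a point of $\mathbb R^N$ at which $b_N=0$, $K_N=K_n$, and the map*

$$(y_1,\ldots,y_N)\mapsto(H_N,b_N,K_N,S_N)\tag{3.5}$$

*has a surjective differential.*

**Proof.** Fix any initial segment of outputs. Each later $W_t$ is affine in $y_t$ and equals one when $f_t=0$. So it is nonzero for almost every continuation.

The same holds for $\lambda_t$ once $t$ is large enough. By analyticity it suffices to find one continuation with this property. Continue with a constant $\bar y\ne a$. Some coefficient vector fits a constant sequence exactly, so the residual sum of squares $R_t$ stays bounded. Hence $f_t\to0$ and $v_t\to0$, while $\ell_t$ is bounded. If $\lambda_t=0$, then $u_t=\xi_t=0$ and

$$z_t=\frac{\bar y-f_t-a}{\sqrt{v_{t-1}(1+\ell_t)}}.$$

For large $t$ this contradicts (2.6).

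In particular, for all large $n$ we have $\xi_n\ne0$ at almost every $(y_1,\ldots,y_{n-1})$. At such a point, (2.3) gives a unique value $y_n^\circ$ of $y_n$ for which $b_n=0$, and $y_n^\circ$ is locally analytic. After this choice, $b_t=0$ and $(K_t,S_t)=(K_n,S_n)$ for all $t\ge n$, whatever the later outputs are.

Let $\Phi_n$ be the map $(y_1,\ldots,y_{n-1})\mapsto(K_n,S_n)$. Its maximal rank is attained almost everywhere. By the preceding paragraph this rank is nondecreasing for large $n$, so it is eventually constant. Also $S_n$ is nonconstant for large $n$, because $S_{n-1}$ does not involve $y_{n-1}$, while $\xi_n$ is almost everywhere nonzero and vanishes at $y_{n-1}=y^\circ_{n-1}$. Choose $n_0$ so that all of this holds for $n\ge n_0$.

Take a point at which $\xi_n\ne0$, $dS_n\ne0$ and $\Phi_n$ has maximal rank. Almost every point qualifies. Let $V$ be the range of $d\Phi_n$ there. We claim that $V=\mathbb R^{d+1}$.

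Extend the point by $y_n^\circ$ and any continuation. For $t\ge n$ the range of $d\Phi_t$ contains $V$, and so equals $V$ by maximality. Let a dot denote the partial derivative in $y_n$. Then $\dot b_n=\xi_n/(1+\ell_n)\ne0$. For $t>n$ we have $b_{t-1}=\xi_t=0$, so

$$\dot b_t=W_t\dot b_{t-1},\qquad \dot\Phi_t-\dot\Phi_{t-1}=-\lambda_t\dot b_{t-1}\,(A_t^{-1}\phi_t,\,0).$$

Choose $n\le t_1<t_2$ and a continuation such that $W_t\ne0$ for $n<t\le t_2$, $\lambda_t\ne0$ for $t_1<t\le t_2$, and the $\phi_t$ in the latter range span $\mathbb R^d$. Then $(A_t^{-1}\phi_t,0)\in V$ for $t_1<t\le t_2$. The matrix

$$\sum_{t_1<t\le t_2}A_t^{-1}\phi_t\phi_t'A_{t-1}^{-1}=A_{t_1}^{-1}-A_{t_2}^{-1}$$

is nonsingular, so $V\supset\mathbb R^d\times\{0\}$. Since $dS_n\ne0$, the claim follows.

Next, the differential of $H_N$ with respect to $(y_{n+1},\ldots,y_N)$ is surjective for almost every continuation. Again one example suffices. Take $y_{n+q+1}=1$ and the other values zero. For $n+q<t\le N-q$, the derivative of the first $q+2$ coordinates of $H_N$ in $y_t$ is

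$$(1,\ 2y_t,\ y_{t-1}+y_{t+1},\ \ldots,\ y_{t-q}+y_{t+q}).$$

These $q+2$ vectors are independent. The last $q$ outputs supply the remaining coordinates.

Finally, choose a continuation for which this differential is surjective and $W_{n+1},\ldots,W_N$ are nonzero. Varying the continuation moves $H_N$ in every direction and fixes $(b_N,K_N,S_N)$. Varying $y_1,\ldots,y_{n-1}$ with $y_n=y_n^\circ$ moves $(K_N,S_N)$ in every direction and fixes $b_N$. Varying $y_n$ moves $b_N$. So the differential of (3.5) is surjective. □

**Theorem 3** *For every $\theta\in\mathbb R^d$, $\beta\neq0$ and $\sigma>0$, the rule almost surely either tunes or turns off at a point of $\Psi$. In particular the limit (1.4) exists almost surely, and*

$$\mathcal R\le C_L:=\sup\left\{\frac{E\,r(\mu+\omega Z)}{r(z^*)}:G(\mu,\omega)<0\right\}<\infty.\tag{3.6}$$

**Proof.** Take $N$ as in Lemma 2. The analytic map (3.5) has a surjective differential somewhere, hence almost everywhere. Since $\beta\ne0$, the same is true of the map to $(H_N,\tau_N,\zeta_N)$. Under $P_\eta$ the vector $(y_1,\ldots,y_N)$ has a density. Therefore $(H_N,\tau_N,\zeta_N)$ has a density.

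Let $p(H,\tau,\zeta)$ be the probability that the restarted problem neither tunes nor turns off. By Theorem 2, $p(H,\tau,\cdot)$ vanishes almost everywhere for each attainable $(H,\tau)$ with $\tau\ne0$. By Fubini's theorem, $E_\eta\,p(H_N,\tau_N,\zeta_N)=0$.

By Lemma 1, the set $\{G<0\}$ is bounded and contains the points $(\mu,0)$ with $0<|\nu(\mu)|<u^*$. Hence $1<C_L<\infty$, and (3.6) follows. □

### 3.3 Which Limits Occur

We first show that a small estimate of the gain stays small when the outputs follow an autoregression with coefficient in $\Psi$.

**Lemma 3** *Let $y_t=\psi'\phi_t+\epsilon_t$ with $\psi\in\Psi$. Hold $J_0$, $\psi_0$, $R_0$ and $\alpha$ fixed and let $m_0$ vary. For almost every output path, $\mathcal O$ occurs for all sufficiently small $|m_0|$, and $(K_\infty,S_\infty)\to(K_0,S_0)$ as $m_0\to0$.*

**Proof.** By (2.2) and (2.3), the quantities $A_t$, $\psi_t$, $R_t$, $\ell_t$ and $f_t$ do not involve $m_0$. For a stable normal autoregression, almost surely

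$$\psi_t\to\psi,\qquad R_t/t\to\sigma^2,\qquad |\phi_t|^2=O(\log t),\qquad \ell_t\to0.$$

Given the path, $\lambda_t$ and $W_t$ are functions of $\tau_{t-1}$ alone. This is seen by minimizing the p. e. l. over $\xi_t/\sqrt{S_{t-1}}$.

Put $\delta=-\Gamma(\psi)/2$. The following estimates hold for $t$ beyond some $t_0$, uniformly over $|\tau_{t-1}|\le e^{-\delta t}$. First, $v_{t-1}\to\sigma^2$. Comparing the minimizer with $\xi_t=0$ and using (2.8) gives $|\hat y_t-a|+s_t\le C(1+|\phi_t|)$. By (2.6),

$$\log(1+|\lambda_t|)\le C(1+|\phi_t|^2)=O(\log t).\tag{3.7}$$

It follows that

$$\hat y_t-\psi_{t-1}'\phi_t=-\tau_{t-1}^2\lambda_t\to0,\qquad h_t=\ell_t+\tau_{t-1}^2\lambda_t^2\to0.$$

Let $\bar W_t$ be the supremum of $|W_t|$ over this range of $\tau_{t-1}$, and put $M_t=(\psi'\phi_t-a)/\sigma$. Then $\bar W_t-|1-\nu(M_t)\epsilon_t/\sigma|\to0$ along any set of times on which $(\phi_t,\epsilon_t)$ is bounded. Also $\log\bar W_t\le C(1+|\phi_t|^2+|\epsilon_t|)$. For $\varepsilon>0$, the ergodic theorem and the boundedness of the empirical moments show that the averages of $\log\max(\bar W_t,\varepsilon)$ converge to the stationary mean of $\log\max\{|1-\nu(M_t)\epsilon_t/\sigma|,\varepsilon\}$. As $\varepsilon\downarrow0$ this mean decreases to $\Gamma(\psi)=-2\delta$. Hence

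$$\prod_{t_0<t\le n}\bar W_t\le Ce^{-\delta n}\qquad(n\ge t_0).$$

As $m_0\to0$, continuity gives $b_{t_0}\to0$ and $S_{t_0}\to S_0$. Note that $|\tau_n|\le|b_n|/\sqrt{S_0}$. Once $|b_{t_0}|$ is small enough, induction using (2.7) gives, for all $n\ge t_0$,

$$|b_n|\le C|b_{t_0}|e^{-\delta n},\qquad |\tau_n|\le e^{-\delta(n+1)}.$$

By (3.7), $S_\infty-S_{t_0}\le\sum_{t>t_0}\lambda_t^2b_{t-1}^2\le Cb_{t_0}^2$. So $\mathcal O$ occurs and $S_\infty\to S_0$. Then (2.5) gives $K_\infty\to K_0$. □

**Theorem 4** *Fix $\sigma$, and let $p_0$ be the probability of $\Psi$ under $N(\psi_0,\sigma^2A_0^{-1})$. Then*

$$\bar P(\text{the rule turns off})\le p_0\exp(-S_0m_0^2/2\sigma^2).$$

*The left side tends to $p_0$ as $m_0\to0$ with $J_0$, $\psi_0$, $R_0$ and $\alpha$ fixed.*

**Proof.** By Step 4 of the proof of Theorem 2, $\psi\in\Psi$ holds $P^0$-almost surely on $\mathcal O$. The inequality now follows from (3.1). The limit follows from (3.1), Lemma 3 and Fatou's lemma. □

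The next theorem is the converse of Theorem 3, and it too holds for each individual parameter.

**Theorem 5** *For every $\theta\in\mathbb R^d$, $\beta\ne0$ and $\sigma>0$, and every nonempty open $U\subset\Psi$, the rule turns off at a point of $U$ with positive probability.*

**Proof.** Choose $K^\circ$ with $\theta+\beta K^\circ\in U$. We first find outputs that bring $K_n$ near $K^\circ$. Apply Theorem 3 to an auxiliary model with coefficients $(-BK^\circ,B)$ and the same $\sigma$ and prior. Along almost all of its paths, $B(K_n-K^\circ)$ converges to a point of $\Psi\cup\{\psi^*\}$. This set is bounded and does not depend on $B$.

Take $B$ large, and then $n\ge n_0$ large. We obtain outputs $y_1,\ldots,y_{n-1}$ for which $\theta+\beta K_n\in U$. Now $K_n$ is a continuous function of the outputs that does not involve the true parameter. So there is an open set of such outputs, and we may return to the original model.

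By Lemma 2, there is a point of $\mathbb R^N$ at which $\tau_N=0$, $\theta+\beta K_N\in U$, and the map to $(H_N,\tau_N,\zeta_N)$ has a surjective differential. The outputs have a positive density under $P_\eta$. So the law of $(H_N,\tau_N,\zeta_N)$ charges every set of positive Lebesgue measure within some product

$$\mathcal H\times(-\varepsilon,\varepsilon)\times U_1\times I,$$

where $\mathcal H$ is open, $U_1\subset U$ is an open ball of radius $2\delta$, and $I$ is a bounded open interval. By Fubini's theorem, it suffices to prove the following for each $H\in\mathcal H$ and all sufficiently small $\tau\ne0$. In the restarted problem specified by $(H,\tau)$,

$$\bar P(\zeta\in U_1\times I,\ \text{the rule turns off at a point of }U_1)>0.\tag{3.8}$$

Work in that problem, where $K_0=0$, $S_0=1$ and $m_0=\tau$. Let $U_2$ be the concentric ball of radius $\delta$, and put

$$D=\mathcal O\cap\Big\{A_t^{-1}\to0,\ \ \psi_t\to\psi_\infty\in U_2,\ \ |K_\infty|\sup_{x\in I}|x|<\delta\Big\}.$$

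By Lemma 3 and Fatou's lemma, $\liminf_{\tau\to0}P^0(D)\ge P^0(\psi\in U_2)>0$. By (3.1), $\bar P(D)>0$ for all small $\tau\neq0$.

On $D$, the conditional law of $\zeta$ given all the outputs is the limit of the posteriors. It is the law of $(\psi_\infty-XK_\infty,\,X)$ with $X\sim N(0,\sigma^2/S_\infty)$. This point lies in $U_1\times I$ whenever $X\in I$, an event of positive probability. By Theorem 2, the rule turns off at $\psi_\infty$ almost surely on $D$. This proves (3.8). □

## 4 Examples

### 4.1 Linear Regression Models With an Intercept

**Theorem 6** *Suppose that (1.1) has an intercept. For every prior (1.3) with $m_0\ne0$, every target, and every true parameter with $\beta\ne0$, the following hold.*

1. *The event $\mathcal R>1$ has positive probability.*
2. *If $q\ge1$, the essential supremum of $\mathcal R$ is exactly $C_L$.*
3. *If $q=0$, then $(\theta+\beta x_t-a)/\sigma$ converges almost surely to a point of $\{\mu:|\nu(\mu)|<u^*\}$, and every nonempty open subset of this set has positive probability. Under squared error the set is $(-u^*,u^*)$, and the essential supremum of $\mathcal R$ is $1+u^{*2}$.*

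**Proof.** The map $\psi\mapsto(\mu,\omega)$ is continuous on the stable set. If $q=0$, its range is $\mathbb R\times\{0\}$. If $q\ge1$, its range is $\mathbb R\times[0,\infty)$, since $\kappa=(\kappa_1,0,\ldots,0)'$ gives $\omega^2=\kappa_1^2/(1-\kappa_1^2)$ and the intercept sets $\mu$ freely. Now apply Theorems 3 and 5, with $G(\mu,0)=g\{\nu(\mu)\}$ and Lemma 1. □

The case $q=0$ is the classical multiperiod control problem for simple linear regression. Under squared error the rule can remain off target forever, whatever the true line with nonzero slope. The limiting bias is always less than $u^*\sigma$.

### 4.2 Lagged Dependent Variables Without an Intercept

**Theorem 7** *Suppose that (1.1) has no intercept, $m_0\ne0$ and $\beta\neq0$. Then $\mathcal R=1$ almost surely if and only if*

$$G(-a/\sigma,\omega)\ge0\quad\text{for all }\omega\ge0.$$

*Under squared error this condition is $|a|\ge a^*\sigma$, where $a^*\in[u^*,\infty)$ is an absolute constant.*

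**Proof.** Here $\mu(\psi)=-a/\sigma$ for every stable $\psi$, and $\omega(\psi)$ ranges over $[0,\infty)$. The condition says that $\Psi$ is empty, so the first assertion follows from Theorems 3 and 5.

Under squared error, let $\mathcal M$ be the set of $\mu$ such that $G(\mu,\omega)<0$ for some $\omega$. It is open, bounded and symmetric, and it contains $(0,u^*)$. Let $\mu\in\mathcal M$. By continuity we may take $\omega>0$.

If $|\mu'|<|\mu|$, the ratio $k(u)$ of the density of $|\mu'+\omega Z|$ to that of $|\mu+\omega Z|$ is proportional to $\cosh(\mu'u/\omega^2)/\cosh(\mu u/\omega^2)$. This is decreasing in $u\ge0$. By part 2 of Lemma 1, $g(u)k(u)\le g(u)k(u^*)$ for all $u\ge0$. Hence $G(\mu',\omega)\le k(u^*)G(\mu,\omega)<0$. So $\mathcal M$ is an interval $(-a^*,a^*)$. □

The threshold does not depend on the order $q$, the coefficients or the prior.

### 4.3 Several Controllable Inputs

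Let $x_t$ and $\beta$ be $p$-vectors, with $m_0\ne0$. Equations (2.2)–(2.4) hold in matrix form, with $b_t=S_tm_t$ and $h_t=\ell_t+\xi_t'S_{t-1}^{-1}\xi_t$. For a given value of $m_{t-1}'\xi_t$, the quantity $h_t$ is uniquely minimized by a multiple of $b_{t-1}$. Since the p. e. l. increases strictly with $h_t$, the rule chooses such a multiple.

By induction, all $\xi_t$ and $b_t$ are multiples of $b_0$. So is $S_tm_0$, and therefore $m_t$ stays on the line through the origin and $m_0$, whatever the data. Moreover $x_t=K_0'\phi_t+\tilde x_tb_0$ for a scalar $\tilde x_t$, and

$$y_t=(\theta+K_0\beta)'\phi_t+(b_0'\beta)\tilde x_t+\epsilon_t .$$

The induced prior has the form (1.3), and its gain has mean $m_0'S_0m_0>0$. The setting $\tilde x_t$ minimizes the p. e. l. in this scalar model. Hence all our results apply to it whenever $m_0'S_0\beta\neq0$.

## 5 Numerical Illustration

The constants above are defined exactly. The decimal values in this section are numerical approximations, and no proof uses them. Integrating the derivative in the proof of Lemma 1 gives

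$$g(u)=\log|u|-\frac{\gamma_E+\log2}{2}+\sum_{k\ge0}\frac{(-1)^k\,u^{-2k-2}}{(2k+2)\,(2k+1)!!},$$

where $\gamma_E$ is Euler's constant. The positive zero is $u^*\approx1.556$. For simple linear regression, the worst ratio is thus about 3.42 under squared error. Under absolute error, $|\nu(\mu)|<u^*$ means $|\mu|<1.06$ approximately, and the worst ratio is about 1.51.

Table 1 lists points of the curve $G(\mu,\omega)=0$ for squared error, together with the loss ratio $1+\mu^2+\omega^2$.

**Table 1.** Boundary of the turn-off region under squared error.

| $\omega$ | 0 | 0.4 | 0.5 | 0.6 | 0.8 | 1.0 | 1.53 |
|---|---|---|---|---|---|---|---|
| $\mu$ | 1.56 | 1.54 | 1.51 | 1.47 | 1.33 | 1.15 | 0 |
| ratio | 3.42 | 3.53 | 3.54 | 3.52 | 3.41 | 3.33 | 3.34 |

These values give $C_L\approx3.54$ and $a^*\approx1.56$. The model simulated by Chen, Geisser and Geyer has no intercept and $a/\sigma=58$, far above the threshold. Under squared error and a prior (1.3) with $m_0\neq0$, the rule tunes on that model with probability one. By Theorem 6, adding an unknown intercept to the fitted model removes this guarantee, even though the true intercept is zero.

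## 6 Discussion

The product formula (2.7) explains both the failure of sequential updating and the bound on that failure. When the predicted miss is moderate, the factors have negative mean logarithm, and the estimated gain can be driven to zero. When the miss is large, the factors have positive mean logarithm. A posterior mean cannot grow exponentially, so a large miss cannot persist. Theorem 4 gives a practical check: given $\sigma$, the posterior probability of ever turning off is at most $e^{-k^2/2}$ when the estimated gain is $k$ posterior standard deviations from zero.

The results concern almost sure average loss and exact minimization of the p. e. l. They use the untruncated conjugate prior. The prior of Chen, Geisser and Geyer restricts $\theta$ to the stationary region, and our derivation of (2.7) does not apply to it. We have not treated that prior, Monte Carlo error in the minimization, or models with lagged inputs or autocorrelated errors.

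## References

Åström, K. J. and Wittenmark, B. (1971). Problems of identification and control. *J. Math. Anal. Appl.* 34, 90–113.

Chen, L.-S., Geisser, S. and Geyer, C. J. (1993). Monte Carlo minimization for sequential control. Technical report, School of Statistics, University of Minnesota.

Durrett, R. (2019). *Probability: Theory and Examples*, 5th ed. Cambridge University Press.

Guo, L. and Chen, H.-F. (1991). The Åström–Wittenmark self-tuning regulator revisited and ELS-based adaptive trackers. *IEEE Trans. Automat. Control* 36, 802–812.

Hughes, D. J. and Jacobs, O. L. R. (1974). Turn-off, escape and probing in non-linear stochastic control. *IFAC Symposium on Stochastic Control*, Budapest.

Kaji, T., Kandori, M. and Yamamoto, Y. (2026). Persistent misperception with correctly specified models, Parts I and II. arXiv:2611.39026 and arXiv:2611.39027.

Kiefer, N. M. and Nyarko, Y. (1989). Optimal control of an unknown linear process with learning. *Internat. Econom. Rev.* 30, 571–586.

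Kumar, P. R. (1990). Convergence of adaptive control schemes using least-squares parameter estimates. *IEEE Trans. Automat. Control* 35, 416–424.

Lai, T. L. and Robbins, H. (1982). Iterated least squares in multiperiod control. *Adv. Appl. Math.* 3, 50–73.

Liu, Z. (2026). Control and identification in least-squares self-tuning regulation with unknown input gain. arXiv:2609.11831.

Nassiri-Toussi, K. and Ren, W. (1994). On the convergence of least squares estimates in white noise. *IEEE Trans. Automat. Control* 39, 364–368.

Prescott, E. C. (1972). The multi-period control problem under uncertainty. *Econometrica* 40, 1043–1058.

Rootzén, H. and Sternby, J. (1984). Consistency in least-squares estimation: a Bayesian approach. *Automatica* 20, 471–475.

Sternby, J. (1977). On consistency for the method of least squares using martingale theory. *IEEE Trans. Automat. Control* 22, 346–352.

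Zellner, A. (1971). *An Introduction to Bayesian Inference in Econometrics*. Wiley.
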